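\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\let\H\undefined
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\H}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
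\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title[SDP characterizations of the quaternionic numerical range]
{On semidefinite programming characterizations of the quaternionic numerical range and its Crawford number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the upper bild and the Crawford number of the quaternionic matrices with a given skew-adjoint part $S$ have semidefinite programming characterizations if and only if $\rank S\le 3$. For the real points of the numerical range the condition is $\rank S\le 4$. We also show that Wootters' two-qubit concurrence has no semidefinite programming characterization, although its square has one.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Let $\F\in\{\R,\C,\H\}$. We write $\rH_n(\F)$ for the selfadjoint matrices of order $n$ over $\F$, with the inner product $\langle X,Y\rangle=\Re\tr XY$, and $\Delta_n(\F)$ for the set of $X\succeq 0$ with $\tr X=1$. A \emph{spectrahedron} is a set $\{u\in\R^N: L(u)\succeq 0\}$, where $L$ is an affine map into some $\rH_m(\F)$. One can always take $\F=\R$. A \emph{shadow} is an affine image of a spectrahedron. A convex function $\varphi$ has a \emph{semidefinite programming (SDP) characterization} if its epigraph is a shadow. For lower semicontinuous $\varphi$ this means that there is an affine $L$ such that
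\begin{equation}\label{formA}
\varphi(H)=\inf\{a: L(H,a,u)\succeq 0 \text{ for some } u\}.
\end{equation}

Write $A\in\H^{n\times n}$ as $A=H+S$, where $H^*=H$ and $S^*=-S$. The numerical range, the upper bild and the Crawford number of $A$ are
\begin{equation*}
\begin{aligned}
&\W(A)=\{\x^*A\x:\x\in\H^n,\ \|\x\|=1\},\\
&\rB^+(A)=\{\x^*H\x+|\x^*S\x|\,\bi:\x\in\H^n,\ \|\x\|=1\},\\
&\chi(A)=\min\{|q|:q\in\W(A)\}.
\end{aligned}
\end{equation*}
One obtains $\W(A)$ by rotating $\rB^+(A)$ about the real axis. So and Thompson \cite{ST96} proved that $\rB^+(A)$ is convex. (See \cite{Car26} for a recent proof, and \cite{CDM20} for the shape of $\rB^+(A)$ when $A$ has complex entries.) The set $\W(A)$ itself need not be convex: $\W([\bi])$ is a two-dimensional sphere.

Friedland \cite{Fri23} gave SDP characterizations of the numerical radius of $A$ and of its dual norm, extending Ando's theorem \cite{And73}. He also expressed the support function of $\W(A)$ as a largest eigenvalue. The radius and the support function depend only on the convex hull of $\W(A)$. Here we ask whether semidefinite programming can describe $\W(A)$ itself.

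What the convex hull loses is the lower boundary of $\rB^+(A)$. Set
\begin{equation*}
\beta(A)=\max\{h-y: h+y\bi\in\rB^+(A)\},\qquad \alpha(A)=\max\big(\W(A)\cap\R\big),
\end{equation*}
where $n\ge2$ in the definition of $\alpha$. The numbers $\beta(sH+tS)$, for $s\in\R$ and $t>0$, give the supporting lines of the lower boundary, and $\W(A)\cap\R=[-\alpha(-A),\alpha(A)]$. Both functions are convex in $H$, while $\beta$ is not convex in $S$ even for $n=1$. We therefore fix $S$, and allow the program to depend on $S$ in any way.

We consider three forms of the question. The first is whether $\beta(H+S)$ has a formula \eqref{formA}, as the numerical radius does. The second is whether there is a shadow $\cK\subset\rH_n(\H)\times\R$ such that
\begin{equation}\label{formB}
\rB^+(H+S)=\{\langle H,X\rangle+y\bi:(X,y)\in\cK\}\quad\text{for all }H.
\end{equation}
The third is whether there is a shadow $\cD\subset\Delta_n(\H)\times\R^2$ such that
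\begin{equation}\label{formC}
\chi(H+S)=\inf\{t:(X,s,t)\in\cD,\ s=\langle H,X\rangle\}\quad\text{for all }H.
\end{equation}
The characterization of the complex Crawford number by Friedland and Vinzant \cite[Theorem 1]{FV24} has the form \eqref{formC}.

Our main result, Theorem \ref{main}, states that each of the three descriptions exists exactly when $\rank S\le3$. By Theorem \ref{mainreal}, $\alpha(H+S)$ has an SDP characterization exactly when $\rank S\le4$. In the positive cases the programs are explicit, with matrix inequalities of orders $n$ and $4$.

The paper is arranged as follows. In \S\ref{sec:quat} we determine the cone generated by the matrices $\x\x^*$ with $\x^*S\x=0$. For $n=4$ it is described by an analog of the partial transpose. In \S\ref{sec:sdp} we prove that the concurrence of two qubits \cite{Woo98} has no SDP characterization. All our negative results come from this one. The first convex semialgebraic sets that are not shadows are due to Scheiderer \cite{Sch18}. The closest earlier result known to us is Fawzi's theorem \cite{Faw21}: for $m,n\ge2$ the separable states on $\C^m\otimes\C^n$ form a shadow only if $m+n\le5$. Our obstruction occurs already for $m=n=2$, where the separable states form a spectrahedron. In \S\ref{sec:bild} we describe the upper bild for every $n$, and in \S\ref{sec:char} we prove the two main theorems. In \S\ref{sec:pseudo} we treat the forms $\z^\top Q\z$ of Friedland's pseudo-numerical range, and give an SDP characterization of the square of the concurrence.

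\section{Quaternionic matrices}\label{sec:quat}
We use the standard facts collected in \cite[\S2]{Fri23}. In particular, $\bj M=\bar M\bj$ for a complex matrix $M$.

\subsection{Skew-adjoint matrices}
A skew-adjoint matrix has the form $U\diag(\sigma_1\bi,\ldots,\sigma_n\bi)U^*$, where $U$ is unitary and the $\sigma_l$ are its singular values. Hence, for skew-adjoint $S,S'$ of any orders,
\begin{equation}\label{congr}
\rank S'\le\rank S\ \Longrightarrow\ S'=R^*SR\text{ for some }R.
\end{equation}
For $X\succeq0$ let $\sigma_1(S,X)\ge\cdots\ge\sigma_n(S,X)$ be the singular values of $X^{1/2}SX^{1/2}$. Define
\begin{equation*}
\kappa_S(X)=\max\Big(0,\ \sigma_1(S,X)-\sum_{l\ge2}\sigma_l(S,X)\Big),\qquad
\nu_S(X)=\sum_l\sigma_l(S,X).
\end{equation*}
These functions are continuous and positively homogeneous in $X$.

Suppose that $X=YY^*$. After appending zero columns to $Y$ we have $Y=X^{1/2}V$ with $VV^*=I_n$. So the nonzero $\sigma_l(S,X)$ are the nonzero singular values of $Y^*SY$. It follows that for every $R$ of a suitable size
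\begin{equation}\label{covar}
\kappa_S(RXR^*)=\kappa_{R^*SR}(X).
\end{equation}

\subsection{The isotropic cone}
Denote by $\cC(S)$ the set of finite sums of matrices $\x\x^*$ with $\x^*S\x=0$. The next proposition adapts to quaternions an argument of Wootters \cite{Woo98} and Uhlmann \cite{Uhl00}.

\begin{proposition}\label{polygon}
$\cC(S)=\{X\succeq0:\kappa_S(X)=0\}$.
\end{proposition}
\begin{proof}
Let $X\in\cC(S)$. Then $X=YY^*$, where $Y^*SY$ has zero diagonal. Write $Y^*SY=U\diag(\sigma_l\bi)U^*$, with $U=[u_{kl}]$ unitary and $\sigma_1\ge\sigma_2\ge\cdots$. The $k$-th diagonal entry gives $\sum_l\sigma_lu_{kl}\bi\bar u_{kl}=0$. Hence $\sigma_1|u_{k1}|^2\le\sum_{l\ge2}\sigma_l|u_{kl}|^2$. Sum over $k$ to get $\kappa_S(X)=0$.

Conversely, let $X\succeq0$. Diagonalizing $X^{1/2}SX^{1/2}$ we find $R$ such that
\begin{equation}\label{normalR}
X=RR^*,\qquad R^*SR=\diag(\sigma_1\bi,\ldots,\sigma_n\bi),\qquad\sigma_l=\sigma_l(S,X).
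\end{equation}
If $\kappa_S(X)=0$, the $\sigma_l$ are the side lengths of a closed, possibly degenerate, polygon. So $\sum_l\sigma_lq_l=0$ for some imaginary unit quaternions $q_l$. Write $q_l=\bar t_l\bi t_l$ with $|t_l|=1$, and set
$$\x_\epsilon=2^{-n/2}R(\epsilon_1t_1,\ldots,\epsilon_nt_n)^\top,\qquad \epsilon\in\{\pm1\}^n.$$
Then $\x_\epsilon^*S\x_\epsilon=0$ and $\sum_\epsilon\x_\epsilon\x_\epsilon^*=X$.
\end{proof}

\subsection{An analog of the partial transpose}
Every $X\in\rH_4(\H)$ is $X_1+X_2\bj$, where $X_1$ is Hermitian and $X_2$ is complex skew-symmetric. For skew-symmetric $M=[m_{kl}]\in\C^{4\times4}$ let $\star M$ be the skew-symmetric matrix obtained by the exchanges
$$m_{12}\leftrightarrow m_{34},\qquad m_{13}\leftrightarrow m_{42},\qquad m_{14}\leftrightarrow m_{23}.$$
That is, $(\star M)_{kl}=\frac12\sum_{p,q}\epsilon_{klpq}m_{pq}$, where $\epsilon_{klpq}$ is the alternating symbol. Define
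\begin{equation*}
X^\Gamma=\tfrac12(\tr X)I_4-\bar X_1+(\star X_2)\bj.
\end{equation*}
The map $\Gamma$ fixes $I_4$. It is an isometry and an involution of $\rH_4(\H)$, and hence it is selfadjoint.

Let $U$ be a complex unitary matrix. Then $UXU^*=UX_1U^*+UX_2U^\top\bj$. The expansion of the determinant gives $U^\top\big(\star(UMU^\top)\big)U=(\det U)\star M$. Therefore
\begin{equation}\label{equiv}
(UXU^*)^\Gamma=VX^\Gamma V^*,\qquad V=\zeta\bar U,\quad\zeta^2=\det U.
\end{equation}

\begin{lemma}\label{normalG}
Assume that $G=G_1+G_2\bj\in\rH_4(\H)$ has exactly one negative eigenvalue, and that
\begin{equation}\label{Geq}
G_1^2-G_2G_2^*=I_4,\qquad G_1G_2=G_2\bar G_1.
\end{equation}
Then
\begin{enumerate}[(a)]
\item There are a complex unitary $U$, $\gamma\ge1$ and $\mu\in\C$ such that
$$UGU^*=\diag(-1,1)\oplus\begin{bmatrix}\gamma&\mu\bj\\-\mu\bj&\gamma\end{bmatrix},\qquad|\mu|^2=\gamma^2-1.$$
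If $G_1,G_2$ are real, then $U$ and $\mu$ can be taken real.
\item $G^\Gamma\succeq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The substitution $G\mapsto UGU^*$ preserves \eqref{Geq}. So we may assume that $G_1$ is real diagonal, and then $G_2$ commutes with $G_1$. Thus $G$ is a direct sum of blocks $\gamma I+M\bj$, one for each eigenvalue $\gamma$ of $G_1$, where $M^\top=-M$ and
$$(M\bj)^2=MM^*=(\gamma^2-1)I.$$
Hence $|\gamma|\ge1$, and the block is definite with the sign of $\gamma$. If $|\gamma|=1$ then $M=0$. If $|\gamma|>1$ then $M$ is invertible, so the block has even order. It follows that the only negative block is $[-1]$. The positive blocks have total order $3$, so at most one has $\gamma>1$, and its order is $2$. A permutation gives the stated form.

\noindent(b) By \eqref{equiv} we may assume that $G$ has the form in (a). Then
\[G^\Gamma=\begin{bmatrix}\gamma+1&\mu\bj\\-\mu\bj&\gamma-1\end{bmatrix}\oplus0\succeq0.\qedhere\]
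\end{proof}

\begin{theorem}\label{ppt}
$\cC(\bi I_4)=\{X\in\rH_4(\H):X\succeq0,\ X^\Gamma\succeq0\}$.
\end{theorem}
\begin{proof}
For $\x=\bu+\bv\bj$, with $\bu,\bv\in\C^4$, one has
\begin{equation}\label{isot}
\x^*\bi\x=(\|\bu\|^2-\|\bv\|^2)\bi+2\bi(\bu^*\bv)\bj.
\end{equation}
So a nonzero $\x$ with $\x^*\bi\x=0$ is a positive multiple of $U(\be_1+\be_2\bj)$ for a complex unitary $U$. For $\x=\be_1+\be_2\bj$ we have
$$\x\x^*=\begin{bmatrix}1&-\bj\\\bj&1\end{bmatrix}\oplus0,\qquad
(\x\x^*)^\Gamma=0\oplus\begin{bmatrix}1&-\bj\\\bj&1\end{bmatrix}\succeq0.$$
By \eqref{equiv}, $X^\Gamma\succeq0$ for all $X\in\cC(\bi I_4)$.

Now let $X\succeq0$ and $X^\Gamma\succeq0$. We must show that $\kappa_{\bi I_4}(X)=0$. Replacing $X$ by $X+\varepsilon I_4$ and using continuity, we may assume that $X\succ0$. Take $R$ as in \eqref{normalR}, and set
$$g=R\diag(\sigma_l^{-1/2}),\qquad D=\diag(-1,1,1,1),\qquad G=(g^{-1})^*Dg^{-1}.$$
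Then $X=g\diag(\sigma_l)g^*$, so $\langle G,X\rangle=\sigma_2+\sigma_3+\sigma_4-\sigma_1$. From $g^*\bi g=\bi I_4$ we get $g^{-1}\bi(g^{-1})^*=(g^{-1})^*\bi g^{-1}=\bi I_4$. Hence $G\bi G=\bi I_4$. Since
$$G\bi G=\bi(G_1^2-G_2G_2^*)+\bi(G_1G_2-G_2\bar G_1)\bj,$$
Lemma \ref{normalG} applies. Thus $\langle G,X\rangle=\langle G^\Gamma,X^\Gamma\rangle\ge0$.
\end{proof}

Theorem \ref{ppt} is a quaternionic counterpart of the partial transpose criterion for two qubits \cite{HHH96}. The map $\Gamma$ is suggested by Lie theory, which the proof does not use. The cone $\cC(\bi I_n)$ is a model of the minimal invariant cone \cite{Vin80} in $\mathfrak{so}^*(2n)$, and for $n=4$ triality exchanges the vector representation with a half-spin representation. Half-spin representations were used for the convex hull of $SO(n)$ in \cite{SPW15}.

\section{Semidefinite programming and the concurrence}\label{sec:sdp}
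\subsection{Shadows and sums of squares}
Affine images and preimages, finite intersections, sums, closures and conic hulls of shadows are shadows. So is the cone of affine functions that are nonnegative on a given shadow. See \cite[Chapter 3]{NP23}. The last fact yields:

\begin{lemma}\label{legendre}
If $\cK$ is a shadow, then $\varphi(H)=\sup\{\langle H,X\rangle-y:(X,y)\in\cK\}$ has an SDP characterization.
\end{lemma}

A function is semialgebraic if its graph is; continuity is not assumed. We need four standard facts \cite{vdD98}. First order formulas in semialgebraic data define semialgebraic sets. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of $t\in\R$ has a limit as $t\to\infty$. A semialgebraic function on $\R^d$ is $C^1$ on a dense open set.

For a space $\cU$ of real functions, let $\Sigma\,\cU^2$ be the set of sums of squares of its elements. The following lemma is known \cite{GPT13,Sch18,Faw21}.

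\begin{lemma}\label{sos}
Let $\cK$ be a shadow and $\phi:\Omega\to\cK$ a semialgebraic map. There is a finite dimensional space $\cU$ of semialgebraic functions on $\Omega$ such that $\ell\circ\phi\in\Sigma\,\cU^2$ for every affine $\ell$ that is nonnegative on $\cK$.
\end{lemma}
\begin{proof}
Let $\cK=\pi(\{u:L(u)\succeq0\})$, with $L$ real symmetric. Restrict $u$ to the affine hull of the spectrahedron, and compress $L$ to the range of its value at a relative interior point. This makes $L$ strictly feasible. By SDP duality, $\ell(\pi(u))=\langle B,L(u)\rangle+a$ for some $B\succeq0$ and $a\ge0$. Select a semialgebraic $u(\omega)$ with $L(u(\omega))\succeq0$ and $\pi(u(\omega))=\phi(\omega)$. Then
$$\ell(\phi(\omega))=\|B^{1/2}L(u(\omega))^{1/2}\|_F^2+a.$$
Let $\cU$ be spanned by $1$ and the entries of $L(u(\omega))^{1/2}$.
\end{proof}

\subsection{Translation invariant families}
Scheiderer \cite{Sch18} and Fawzi \cite{Faw21} pass from semialgebraic squares to polynomial squares by translating and dilating all the variables. A multiplicative version is in \cite{BKT22}. We follow their strategy, but one of our variables cannot be translated. The limit argument below is modeled on the Borel fixed point theorem.

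\begin{lemma}\label{transl}
Let $\cF$ be a set of functions of $(\xi,\delta)\in\R^d\times(0,\infty)$, invariant under translations of $\xi$. Assume that $\cF\subset\Sigma\,\cU^2$, where $\cU$ is a finite dimensional space of semialgebraic functions. Then $\cF\subset\Sigma\,\cV^2$ for a finite dimensional space $\cV$ whose elements are polynomials in $\xi$ for each fixed $\delta$.
\end{lemma}
\begin{proof}
Let $u_1,\ldots,u_m$ be a basis of $\cU$. Fix a coordinate vector $\be$, and put $(\tau_tu)(\xi,\delta)=u(\xi+t\be,\delta)$. Let $\cU'$ consist of all finite pointwise limits
$$v=\lim_{t\to\infty}\sum_{l=1}^ma_l(t)\,\tau_tu_l,\qquad a_l:\R\to\R\text{ semialgebraic}.$$
This is a vector space of semialgebraic functions. It has three further properties.

First, $\dim\cU'\le m$. Otherwise there are $m+1$ elements of $\cU'$ and $m+1$ points for which the matrix of values is invertible. For large $t$ the same holds for the approximating functions. But these lie in the $m$-dimensional space $\tau_t\cU$.

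Second, $\cU'$ is invariant under each $\tau_s$, because $\tau_sv=\lim_t\sum_la_l(t-s)\tau_tu_l$. As translations commute, any translation that preserves $\cU$ also preserves $\cU'$.

Third, $\cF\subset\Sigma\,(\cU')^2$. Let $f\in\cF$. Then $\tau_{-t}f\in\Sigma\,\cU^2$ for all $t$. Factoring a Gram matrix, we get $\tau_{-t}f=\sum_{k=1}^m(\sum_la_{kl}(t)u_l)^2$. Since $f$ is semialgebraic, the $a_{kl}$ can be selected to be semialgebraic. Then
$$f=\sum_{k=1}^m\Big(\sum_la_{kl}(t)\,\tau_tu_l\Big)^2.$$
At a fixed point $(\xi,\delta)$, each inner sum is a semialgebraic function of $t$ bounded by $\sqrt{f(\xi,\delta)}$. Hence it converges, and $f\in\Sigma\,(\cU')^2$.

Apply this construction to the $d$ coordinate vectors in turn. We obtain a finite dimensional, translation invariant space $\cV$ of semialgebraic functions with $\cF\subset\Sigma\,\cV^2$.

Fix $\delta$ and let $\cV_\delta=\{v(\cdot,\delta):v\in\cV\}$. All elements of $\cV_\delta$ are $C^1$ near some common point, and hence everywhere, by invariance. A finite dimensional space of functions is closed under pointwise limits. So each partial derivative $\partial_k$ maps $\cV_\delta$ to itself. An eigenvector $v$ of $\partial_k$ in the complexification, with eigenvalue $\zeta$, satisfies $v(\xi+t\be_k)=e^{\zeta t}v(\xi)$. As $v$ is semialgebraic, $\zeta=0$. Thus every $\partial_k$ is nilpotent on $\cV_\delta$, and $\cV_\delta$ consists of polynomials.
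\end{proof}

\subsection{The concurrence of two qubits}
Let $Q$ be complex symmetric. Then $\bj Q$ is skew-adjoint, and
\begin{equation}\label{jQ}
Y^*(\bj Q)Y=\bj\,Y^\top QY\quad\text{for complex }Y.
\end{equation}
Let $Q_0$ be the real symmetric orthogonal matrix with $\z^\top Q_0\z=2(z_1z_4-z_2z_3)$. Denote by $\kappa$ the restriction of $\kappa_{\bj Q_0}$ to the positive semidefinite matrices in $\rH_4(\C)$. By \eqref{jQ}, $\kappa$ is the \emph{concurrence} of Wootters. He proved \cite{Woo98} that every $X\in\Delta_4(\C)$ is a convex combination
\begin{equation}\label{flat}
X=\sum_kp_k\z_k\z_k^*,\qquad\z_k\in\C^4,\quad\|\z_k\|=1,\quad|\z_k^\top Q_0\z_k|=\kappa(X).
\end{equation}

\begin{theorem}\label{conc}
The function $\kappa$ on $\Delta_4(\C)$ has no SDP characterization.
\end{theorem}
\begin{proof}
Assume the contrary. The closed conic hull of the epigraph,
$$\cK=\{(X,y)\in\rH_4(\C)\times\R:X\succeq0,\ y\ge\kappa(X)\},$$
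is then a shadow. Set
$$\cP=\{H\in\rH_4(\C):\z^*H\z+2|z_1z_4-z_2z_3|\ge0\text{ for all }\z\in\C^4\}.$$
For $H\in\cP$, \eqref{flat} shows that $\langle H,X\rangle+y\ge0$ on $\cK$.

For $b=b_1+b_2\bi$, $c=c_1+c_2\bi$ and $\delta>0$ let
$$\z=\z(b,c,\delta)=(1,b,c,bc+\delta)^\top.$$
Then $(\z\z^*,2\delta)\in\cK$. Let $\cF$ be the set of functions $\z^*H\z+2\delta$ of $(b,c,\delta)$, where $H\in\cP$. View $\z$ as a $2\times2$ matrix. The translation of $(b,c)$ by $(b',c')$ is the linear map
$$\begin{bmatrix}z_1&z_2\\z_3&z_4\end{bmatrix}\mapsto
\begin{bmatrix}1&0\\c'&1\end{bmatrix}\begin{bmatrix}z_1&z_2\\z_3&z_4\end{bmatrix}\begin{bmatrix}1&b'\\0&1\end{bmatrix}.$$
It preserves the determinant, so the induced congruence preserves $\cP$. Hence $\cF$ is translation invariant. By Lemmas \ref{sos} and \ref{transl}, $\cF\subset\Sigma\,\cV^2$, where $\cV$ has a finite basis $v_1,\ldots,v_m$ of functions that are polynomials in $b_1,b_2,c_1,c_2$ for each $\delta$.

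For $\lambda>0$ define $H_\lambda$ by
$$\z^*H_\lambda\z=\lambda|z_1|^2+\lambda^{-1}|z_4|^2+2\Re(z_2\bar z_3).$$
This is at least $2|z_1z_4|-2|z_2z_3|$, so $H_\lambda\in\cP$. The corresponding element of $\cF$, multiplied by $\lambda$, is
\begin{equation}\label{flambda}
f_\lambda=(\lambda+\delta)^2+2(\lambda+\delta)b_1c_1+2(\lambda-\delta)b_2c_2+|b|^2|c|^2.
\end{equation}
Write $f_\lambda=\|\bv\|^2$, where the entries of the vector $\bv$ are in $\cV$.

Fix $\delta$. The polynomial $f_\lambda$ has degree two in $(b_1,b_2)$, and degree two in $(c_1,c_2)$. So $\bv$ is affine in each pair. Furthermore, $f_\lambda$ is constant on $b=0$ and on $c=0$, and therefore so is $\bv$. Thus
$$\bv=\bp_0(\delta)+\sum_{k,l=1}^2\bp_{kl}(\delta)\,b_kc_l.$$
The function $f_\lambda$ vanishes at $b=1$, $c=-(\lambda+\delta)$, which gives $\bp_0=(\lambda+\delta)\bp_{11}$. The coefficient of $b_2c_2$ in \eqref{flambda} gives $\bp_0^\top\bp_{22}=\lambda-\delta$. Hence
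\begin{equation}\label{cauchy}
\bp_{11}(\delta)^\top\bp_{22}(\delta)=\frac{\lambda-\delta}{\lambda+\delta}\quad\text{for all }\delta>0.
\end{equation}

Let $g_k(\delta)$ and $h_k(\delta)$ be the coefficients of $b_1c_1$ and $b_2c_2$ in $v_k$. For every $\lambda$, the left side of \eqref{cauchy} is in the span of the $m^2$ functions $g_kh_l$. But the right sides, for $\lambda>0$, are rational functions of $\delta$ with distinct poles, so they are linearly independent. This is a contradiction.
\end{proof}

\section{The upper bild}\label{sec:bild}
Denote by $\cK(S)$ the convex hull of $\{(\x\x^*,|\x^*S\x|):\x\in\H^n,\ \|\x\|=1\}$.

\begin{theorem}\label{bild}
Let $A=H+S\in\H^{n\times n}$.
\begin{enumerate}[(a)]
\item For $X\in\Delta_n(\H)$ and $y\ge0$,
\begin{equation*}
\begin{aligned}
(X,y)\in\cK(S)&\iff\diag(X,y)\in\cC(\diag(S,\bi))\\
&\iff\kappa_S(X)\le y\le\nu_S(X).
\end{aligned}
\end{equation*}
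In particular, $\kappa_S$ is convex.
\item The identity \eqref{formB} holds with $\cK=\cK(S)$.
\item One has
\begin{align}
\beta(A)&=\max\{\langle H,X\rangle-\kappa_S(X):X\in\Delta_n(\H)\},\label{betaf}\\
\alpha(A)&=\max\{\langle H,X\rangle:X\in\Delta_n(\H)\cap\cC(S)\},\quad n\ge2.\label{alphaf}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Given $\x$, choose $t\in\H$ with $\bar t\bi t=-\x^*S\x$. Then $|t|^2=|\x^*S\x|$. The form of $\diag(S,\bi)$ vanishes at the two vectors $(\x^\top,\pm t)^\top$, and the average of their rank one matrices is $\diag(\x\x^*,|\x^*S\x|)$. Conversely, if that form vanishes at $(\x^\top,t)^\top$, then the diagonal blocks of the rank one matrix are $\x\x^*$ and $|t|^2=|\x^*S\x|$. This proves the first equivalence.

The singular values attached to the pair $\diag(S,\bi)$, $\diag(X,y)$ are $y$ and the $\sigma_l(S,X)$. The largest of them is at most the sum of the others exactly when $\kappa_S(X)\le y\le\nu_S(X)$. Proposition \ref{polygon} gives the second equivalence.

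\noindent(b) The image of $\cK(S)$ under $(X,y)\mapsto\langle H,X\rangle+y\bi$ is the convex hull of $\rB^+(A)$. By the So--Thompson theorem this is $\rB^+(A)$.

\noindent(c) Combine (a), (b) and Proposition \ref{polygon}. For $n\ge2$ the set in \eqref{alphaf} is not empty. Indeed, either $S$ has a kernel, or $S$ is congruent to $\bi I_n$, whose form vanishes at $\be_1+\be_2\bj$.
\end{proof}

\section{The SDP characterizations of the upper bild and the Crawford number}\label{sec:char}
\subsection{Explicit programs}
Let $\rank S\le4$. By \eqref{congr}, $S=P^*\bi P$ for some $P\in\H^{4\times n}$. If $\rank S\le3$ we choose $P$ with zero last row.

\begin{proposition}\label{explicit}
Let $A=H+S$, and let $Z$ range over $\rH_4(\H)$.
\begin{enumerate}[(a)]
\item If $\rank S\le4$ then $\cC(S)=\{X\succeq0:(PXP^*)^\Gamma\succeq0\}$. For $n\ge2$,
$$\alpha(A)=\inf\{a: aI_n-H\succeq P^*Z^\Gamma P,\ Z\succeq0\}.$$
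\item If $\rank S\le3$ then $\cK(S)$ is the spectrahedron
$$\{(X,y):X\in\Delta_n(\H),\ y\ge0,\ (PXP^*+y\be_4\be_4^*)^\Gamma\succeq0\}.$$
Furthermore,
\begin{equation*}
\begin{aligned}
\beta(A)&=\inf\{a: aI_n-H\succeq P^*Z^\Gamma P,\ Z\succeq0,\ (Z^\Gamma)_{44}\le1\},\\
\chi(A)&=\min\Big\{t:(X,y)\in\cK(S),\ s=\langle H,X\rangle,\ \begin{bmatrix}t+s&y\\y&t-s\end{bmatrix}\succeq0\Big\}.
\end{aligned}
\end{equation*}
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By \eqref{covar}, $\kappa_S(X)=\kappa_{\bi I_4}(PXP^*)$. Proposition \ref{polygon} and Theorem \ref{ppt} give the description of $\cC(S)$. Since $\Gamma$ is selfadjoint, the dual of the displayed infimum problem is \eqref{alphaf}. The infimum problem is strictly feasible: take $Z=\frac12I_4$ and $a$ large. So the two values agree.

\noindent(b) For $\hat P=[P\ \be_4]$ we have $\hat P^*\bi\hat P=\diag(S,\bi)$. Part (a) and Theorem \ref{bild}(a) give the description of $\cK(S)$. The problem for $\beta$ is strictly feasible for the same $Z$ and $a$. Its dual is $\max\{\langle H,X\rangle-y:(X,y)\in\cK(S)\}$, which equals $\beta(A)$. The last matrix inequality means $t\ge\sqrt{s^2+y^2}$, so the formula for $\chi$ follows from Theorem \ref{bild}(b).
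\end{proof}

\subsection{The rank conditions are necessary}
\begin{theorem}\label{main}
Let $S\in\H^{n\times n}$ be skew-adjoint. The following are equivalent:
\begin{enumerate}[(a)]
\item $\rank S\le3$.
\item The upper bild has a description \eqref{formB} by a shadow $\cK$.
\item The Crawford number has a description \eqref{formC} by a shadow $\cD$.
\item The function $H\mapsto\beta(H+S)$ has an SDP characterization.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{explicit}(b) shows that (a) implies (b) and (c). Lemma \ref{legendre} shows that (b) implies (d).

Assume (c). For $h\in\R$ and $y\ge0$ the Cauchy--Schwarz inequality gives
$$\max_{a\in\R}\Big(a-\sqrt2\sqrt{(h-a)^2+y^2}\Big)=h-y,$$
with the maximum at $a=h+y$. Maximize over $h+y\bi\in\rB^+(A)$. As $\tr X=1$ on $\cD$, we obtain
\begin{equation*}
\begin{aligned}
\beta(A)&=\sup_{a\in\R}\big(a-\sqrt2\,\chi(A-aI_n)\big)\\
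&=\sup\{\langle H,X\rangle-s-\sqrt2\,t:(X,s,t)\in\cD\}.
\end{aligned}
\end{equation*}
Lemma \ref{legendre} yields (d).

Assume (d). Consider the closed convex function that equals $\kappa_S$ on $\Delta_n(\H)$ and $+\infty$ elsewhere. By \eqref{betaf} its Legendre transform is $\beta(\cdot+S)$. Hence it is equal to
$$\sup\{\langle H,X\rangle-a: a\ge\beta(H+S)\}.$$
By Lemma \ref{legendre} its epigraph is a shadow. So is the closed conic hull of the epigraph, which is $\mathcal E=\{(X,y):X\succeq0,\ y\ge\kappa_S(X)\}$. Suppose that $\rank S\ge4$. By \eqref{congr} there is $R$ with $R^*SR=\bj Q_0$. By \eqref{covar}, the shadow
$$\{(Y,y):Y\in\Delta_4(\C),\ (RYR^*,y)\in\mathcal E\}$$
is the epigraph of $\kappa$. This contradicts Theorem \ref{conc}, so (a) holds.
\end{proof}

\begin{theorem}\label{mainreal}
Let $n\ge2$, and let $S\in\H^{n\times n}$ be skew-adjoint. The following are equivalent:
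\begin{enumerate}[(a)]
\item $\rank S\le4$.
\item The function $H\mapsto\alpha(H+S)$ has an SDP characterization.
\item The cone $\cC(S)$ is a shadow.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{explicit}(a) shows that (a) implies (b).

Assume (b). By \eqref{alphaf}, the compact convex set $\Delta_n(\H)\cap\cC(S)$ consists of those $X$ for which $a-\langle H,X\rangle$ is nonnegative on the epigraph of $\alpha(\cdot+S)$. So this set is a shadow, and so is its conic hull $\cC(S)$.

Assume (c), and suppose that $\rank S\ge5$. Choose $R$ with $R^*SR=\diag(\bj Q_0,\bi)$, and consider the shadow
$$\{(Y,y):Y\in\Delta_4(\C),\ y\ge0,\ R\diag(Y,y)R^*\in\cC(S)\}.$$
By \eqref{covar}, Proposition \ref{polygon} and Theorem \ref{bild}(a), it is given by $\kappa(Y)\le y\le\nu_{\bj Q_0}(Y)$. Its sum with $\{0\}\times[0,\infty)$ is the epigraph of $\kappa$. This contradicts Theorem \ref{conc}.
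\end{proof}

The dual cone of $\cC(S)$ consists of all $H$ such that $\x^*H\x\ge0$ whenever $\x^*S\x=0$. Thus a quaternionic skew-adjoint form admits an exact semidefinite analog of Finsler's lemma if and only if its rank is at most $4$.

\section{The pseudo-numerical range and the square of the concurrence}\label{sec:pseudo}
The pseudo-numerical range of a symmetric $Q\in\C^{n\times n}$ is the set of values $\z^\top Q\z$ on unit vectors \cite[\S6]{Fri23}. Uhlmann \cite{Uhl00} showed that $\kappa_{\bj Q}$ is the largest convex function on $\Delta_n(\C)$ with the value $|\z^\top Q\z|$ at each $\z\z^*$.

\begin{corollary}
The function $\kappa_{\bj Q}$ on $\Delta_n(\C)$ has an SDP characterization if and only if $\rank Q\le3$.
\end{corollary}
\begin{proof}
If $\rank Q\le3$, restrict the spectrahedron $\cK(\bj Q)$ to complex $X$ and add $\{0\}\times[0,\infty)$. If $\rank Q\ge4$, there is a complex $R$ with $R^\top QR=Q_0$. Use \eqref{jQ}, and argue as at the end of the proof of Theorem \ref{main}.
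\end{proof}

We now show that the obstruction in Theorem \ref{conc} disappears when $\kappa$ is squared. Let $X\in\Delta_4(\C)$. Call a linear functional $\Lambda$ on the real quartic forms on $\C^4=\R^8$ \emph{admissible} for $X$ if
$$\Lambda(p^2)\ge0\text{ for all real quadratic forms }p,\qquad\Lambda(\|\z\|^2\z\z^*)=X.$$
Here $\Lambda$ is applied to the real and imaginary parts of each entry. The first condition is a linear matrix inequality of order $36$, and the second is linear in $(\Lambda,X)$. The program below is essentially the lower bound for convex roofs of T\'oth, Moroder and G\"uhne \cite{TMG15}. We prove that it is exact.

\begin{theorem}\label{tangle}
For every $X\in\Delta_4(\C)$,
$$\kappa(X)^2=\min\{\Lambda(|\z^\top Q_0\z|^2):\Lambda\text{ is admissible for }X\}.$$
In particular, $\kappa^2$ has an SDP characterization on $\Delta_4(\C)$.
\end{theorem}
\begin{proof}
The functional $\Lambda(f)=\sum_kp_kf(\z_k)$ given by \eqref{flat} is admissible and has the value $\kappa(X)^2$. It remains to show that no admissible $\Lambda$ has a smaller value.

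Mixing $\Lambda$ with the average over the unit sphere and using continuity, we may assume that $X\succ0$. We may also assume that $r=\kappa(X)>0$. By Takagi's factorization, a unitary change of variables replaces $Q_0$ by $I_4$. The same factorization gives $X=g\diag(\sigma_l)g^*$ with $g^\top g=I_4$, as in \eqref{normalR}. Put
$$(d_1,d_2,d_3,d_4)=(-1,1,1,1),\qquad G=(g^{-1})^*\diag(d_l)g^{-1}.$$
Then $\langle G,X\rangle=-r$. Set
$$F=|\z^\top\z|^2+2r\|\z\|^2\,\z^*G\z+r^2\|\z\|^4.$$
Since $\Lambda(F)=\Lambda(|\z^\top\z|^2)-r^2$, it suffices to show that $F$ is a sum of squares of quadratic forms.

Write $G=G_1+G_2\bi$ with $G_1,G_2$ real. The equation $G^\top G=I_4$ is \eqref{Geq}. By Lemma \ref{normalG}(a), after a real orthogonal change of variables,
$$G=\diag(-1,1)\oplus E,\qquad E=\begin{bmatrix}\gamma&\mu\bi\\-\mu\bi&\gamma\end{bmatrix},\qquad\gamma\ge1,\quad\mu^2=\gamma^2-1.$$
The matrix $E^{1/2}$ is complex orthogonal, because $E^\top=E^{-1}$. Let
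$$(y_1,\ldots,y_4)^\top=(\diag(\bi,1)\oplus E^{1/2})\z,\qquad p_{kl}=2\Im(\bar y_ky_l).$$
Then
\begin{equation*}
\begin{aligned}
&\z^\top\z=\sum_ld_ly_l^2,\qquad\z^*G\z=\sum_ld_l|y_l|^2,\\
&\|\z\|^2=|y_1|^2+|y_2|^2+\gamma(|y_3|^2+|y_4|^2)+\mu p_{34}.
\end{aligned}
\end{equation*}
For all real $a_1,\ldots,a_4$ one has the identity
\begin{equation}\label{lagr}
\Big(\sum_la_l|y_l|^2\Big)^2=\Big|\sum_la_ly_l^2\Big|^2+\sum_{k<l}a_ka_lp_{kl}^2.
\end{equation}
Let $(n_1,\ldots,n_4)=(r-1,r+1,1+r\gamma,1+r\gamma)$ and $N=\sum_ln_l|y_l|^2$. Using \eqref{lagr} with $a_l=d_l$ we get
$$F=(N+r\mu p_{34})^2-\sum_{k<l}d_kd_lp_{kl}^2.$$
For $\theta=1/(1+r\gamma)\in(0,1)$ we have
$$(N+r\mu p_{34})^2=\theta N^2+(1-\theta)\Big(N+\frac{r\mu p_{34}}{1-\theta}\Big)^2-\frac{r\mu^2}{\gamma}p_{34}^2.$$
Apply \eqref{lagr} with $a_l=n_l$ to the term $\theta N^2$, and collect the coefficients:
\begin{equation*}
\begin{aligned}
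F={}&\theta\Big|\sum_ln_ly_l^2\Big|^2+(1-\theta)\Big(N+\frac{r\mu p_{34}}{1-\theta}\Big)^2+(1-\theta+\theta r^2)p_{12}^2\\
&+r(p_{13}^2+p_{14}^2+p_{23}^2+p_{24}^2)+\frac r\gamma p_{34}^2.
\end{aligned}
\end{equation*}
This is the required sum of squares.
\end{proof}

Theorem \ref{main} concerns $\chi$ itself. We do not know whether $\chi(H+S)^2$ has a description of the form \eqref{formC} for every skew-adjoint $S$ of order $4$.

\end{document}
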